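# A critical rate for large dynamical storage systems with aging nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a homogeneous storage network of $n$ nodes whose lifetimes are independent and have a common continuous distribution with finite mean. The file must be retrievable from any $k$ nodes at all times, repair is causal, and the repair bandwidth is constrained only on average. Capacity is defined through minimum cuts, and $n\to\infty$ with $k/n\to R\in(0,1)$. Our main result determines when the cut-set value of regenerating codes can be exceeded. At every point of the storage-bandwidth tradeoff other than minimum storage there is a critical rate. Up to this rate the cut-set value is asymptotically optimal, and above it a protocol based on the ages of the helpers gains a constant factor. The critical rate equals $1$ only for exponential lifetimes. For large storage, and nodes whose failure rate is reduced for a fixed period after repair, we find exactly when the critical rate is zero. We also show that for large storage the supremum of the gain over all lifetime distributions is $2/(2-R)$.

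## I. Introduction

Regenerating codes were introduced in [3] to describe the tradeoff between the amount of data $\alpha$ stored on a node and the amount $\gamma$ downloaded to replace it. Suppose that any $k$ of the $n$ nodes must suffice to retrieve the file, and that each repair takes equal shares from the $n-1$ surviving nodes. Then the largest file size is the *cut-set value*
$$\sum_{i=1}^{k}\min\Big\{\alpha,\ \frac{n-i}{n-1}\gamma\Big\}.\tag{1}$$

Elishco and Barg [5] proposed a dynamical model in which the nodes fail at random and the bandwidth constraints apply to time averages. They increased the capacity of networks with two classes of nodes, and found no advantage in homogeneous networks. Their upper bound [5, Lemma 3] assumes Poisson failures, large $\alpha$, and downloads determined by the failed node or by the order of the recent failures. In [5, Sec. VI] they left open the case in which a repaired node is less likely to fail for some time.

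Several other works examine the limits of (1). For worst-case failures, unequal downloads do not help a homogeneous network [6], while the choice of helpers can help if their number is limited [1]. Luby [9] proved lower bounds on the traffic of general repair algorithms under Poisson failures, and observed that advance knowledge of the failures invalidates such bounds. Aging, which is seen in field data [12], lies between these two situations. We are not aware of an earlier analysis of its effect on (1).

To see why the answer is not immediate, suppose that a new node $v$ downloads a symbol from $u$. While $u$ is alive, this symbol is redundant for a data collector that reads both nodes. It is therefore natural to prefer helpers that are about to fail. However, a worst-case collector can respond by reading nodes whose age differences are exactly the preferred ones.

In this work we determine, for large networks and causal repair, when this response cancels the advantage. It does so if and only if the age density of a node is a mixture of age-difference densities available to the collector. The criterion has the following consequences for continuous lifetime distributions with finite mean.

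- For exponential lifetimes, no causal protocol improves (1) asymptotically. For every other distribution, and at every point of the tradeoff other than minimum storage, (1) is exceeded once $k/n$ is close enough to $1$. Thus the bound of [5] extends to no other lifetime distribution at all rates.
- For bounded lifetimes, and for Weibull lifetimes with shape greater than $1$, these points of the tradeoff are improved at every rate.
- Suppose that $\alpha\ge\gamma$ and that a node fails at rate $\lambda_0$ up to age $\tau$ and at rate $\lambda_1>\lambda_0$ afterward. Then (1) is improved at every rate if and only if $\lambda_1>\lambda_0(1+e^{\lambda_0\tau})$. The critical rate is discontinuous at this boundary.

Section II defines the model, and Section III proves the criterion. Section IV derives the statements above. In Section V we find the largest increase of capacity that aging can produce.

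## II. Model Definition

### A. Evolution of the network

The network has $n$ positions, each occupied by one *active* node. A node that fails is replaced at once by a new node of age $0$. Lifetimes are independent copies of a random variable $L>0$ with a continuous distribution function and finite mean $\mu$. Put
$$S(x)=\Pr(L>x),\qquad \sigma(x)=S(x)/\mu .$$
The failures in the $n$ positions form independent stationary renewal processes. Hence at any fixed time the ages $a_u$ of the active nodes are independent with density $\sigma$. Exponential lifetimes give the failure process of [5]. Integrals are over $[0,\infty)$ unless indicated otherwise.

Let $0<t_1<t_2<\dots$ be the failure times, and let $v^j$ be the node created at time $t_j$. The other $n-1$ active nodes are its *helpers*, and helper $u$ sends the amount $h_j(u)\ge0$. A protocol $h$ is *admissible* if it has two properties.

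1. It is causal: $h_j$ is a measurable function of the initial ages and of the failures up to and including time $t_j$.
2. Almost surely, the amounts $h_j(i)$ sent from each position $i$ satisfy
$$\limsup_{l\to\infty}\frac1l\sum_{j=1}^l h_j(i)\le\frac\gamma n.\tag{2}$$

Causality is not part of the definition in [5]. We need it to separate the effect of aging from that of knowing the future. The static protocol $h_j(u)=\gamma/(n-1)$ meets (2) with equality.

### B. Data retrieval and network capacity

In the information flow graph, a source is joined to each initial node by an edge of weight $\alpha\in(0,\infty]$. At time $t_j$ we add a vertex $CU_j$, an edge $(u,CU_j)$ of weight $h_j(u)$ for each helper $u$, and an edge $(CU_j,v^j)$ of weight $\alpha$. For a set $A$ of nodes active at time $t$, let $C_t(A)$ be the minimum weight of a cut between the source and $A$.

**Definition 1.** A protocol *stores* $M$ if, almost surely, $C_t(D)\ge M$ for all $t$ and all sets $D$ of $k$ active nodes. The *capacity* $\mathsf{cap}_n$ is the supremum of the sizes stored by admissible protocols.

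As in [5], the use of minimum cuts corresponds to functional repair.

We fix $S,\alpha,\gamma$ and let $n\to\infty$ with $k/n\to R\in(0,1)$. We call $R$ the *rate*. If $\alpha\le(1-R)\gamma$, then (1) equals $(1-o(1))k\alpha$, which cannot be improved. We therefore assume that $\alpha>(1-R)\gamma$ and define $\rho\in[0,1)$ by
$$\min\{\alpha,\gamma\}=(1-\rho R)\gamma .$$
The parameter $\rho$ specifies a point of the tradeoff. The value $\rho=0$ covers all $\alpha\ge\gamma$, including the setting of [5], and $\rho\to1$ corresponds to minimum storage. The static protocol stores the amount (1) by [3], so
$$\liminf_{n\to\infty}\frac{\mathsf{cap}_n}{n\gamma}\ge C(R,\rho):=R-\frac{1+\rho^2}{2}R^2.\tag{3}$$

### C. Age profiles

In a large network, the ages of a set of $k$ nodes are described by an element of
$$\mathcal F_R=\Big\{f:\ 0\le f\le\sigma/R,\ \int f=1\Big\}.$$
As a set of probability measures, $\mathcal F_R$ is tight and closed, and hence compact, under weak convergence.

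For $f\in\mathcal F_R$, let $\bar f(y)=\int_y^\infty f$, and let $f^\circ=f\,\mathbf 1\{\bar f\le\rho\}$ be the oldest part of $f$, which has mass $\rho$. For a function $g$ put $A_g(x)=2\int g(y)g(x+y)\,dy$. Define
$$A^\rho_f(x)=\frac{2}{1-\rho^2}\int (f-f^\circ)(y)\,f(x+y)\,dy=\frac{A_f(x)-A_{f^\circ}(x)}{1-\rho^2}.\tag{4}$$
This is the density of the age difference of two independent samples from $f$, given that they do not both lie in the oldest part. In particular, $A^0_f=A_f$.

**Definition 2.** A rate $R\in(0,1]$ is *subcritical* for $\rho$ if there is a random element $f$ of $\mathcal F_R$ such that
$$\mathbb E\,A^\rho_f=\sigma.\tag{5}$$
The *critical rate* $R^*(\rho)$ is the supremum of the subcritical rates, or $0$ if there are none.

The critical rate does not depend on the unit of time. The functions $A^\rho_f$, $f\in\mathcal F_R$, are continuous and uniformly bounded. Therefore (5) holds everywhere as soon as it holds almost everywhere.

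**Lemma 1.** *Every rate $0<R\le R^*(\rho)$ is subcritical. If $R>R^*(\rho)$, there are $\delta>0$ and a continuous function $\varphi$ with $|\varphi|\le1$ such that*
$$\int\varphi\sigma=0,\qquad \int\varphi A^\rho_f\le-\delta\quad\text{for all }f\in\mathcal F_R.\tag{6}$$

*Proof.* The tail of $f^\circ$ is $\min\{\bar f,\rho\}$, so the map $f\mapsto f^\circ$ is weakly continuous. Since $\int\varphi A_g=\iint\varphi(|x-y|)g(x)g(y)\,dx\,dy$, so is the map $f\mapsto A^\rho_f$. The probability laws on the compact set $\mathcal F_R$ form a compact set. Hence the mixtures $\mathbb E A_f^\rho$ form a weakly compact convex set.

If $\sigma$ is not in this set, the Hahn–Banach theorem strictly separates them by a bounded continuous function. All the densities have mass $1$, so adding a constant and rescaling gives (6).

The sets $\mathcal F_R$ decrease with $R$, so every rate below $R^*$ is subcritical. If $R^*>0$, take $R_m\uparrow R^*$ and laws on $\mathcal F_{R_m}$ that satisfy (5). A limit point of these laws is supported on $\bigcap_m\mathcal F_{R_m}=\mathcal F_{R^*}$ and satisfies (5). ∎

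For $\rho=0$ this alternative is an analog of the duality between completely positive and copositive quadratic forms [7].

## III. The Critical Rate

The following theorem is the main result of the paper.

**Theorem 1.** *In the model of Section II, let $R\in(0,1)$ and $\rho\in[0,1)$.*

*(a) If $R\le R^*(\rho)$, then $\mathsf{cap}_n/(n\gamma)\to C(R,\rho)$.*

*(b) If $R>R^*(\rho)$, then $\liminf_n\mathsf{cap}_n/(n\gamma)>C(R,\rho)$. The strict increase is achieved by protocols in which each repair depends only on the current ages of the helpers.*

**Example 1.** Let $\alpha\ge\gamma$ and $S(x)=(1+x)e^{-x}$. The failure rate $x/(1+x)$ starts at zero and increases with age. The density $f(x)=xe^{-x}$ satisfies $A_f=\sigma$ and $f\le2\sigma$. Thus $R^*(0)\ge1/2$, and for $R\le1/2$ no admissible protocol gains asymptotically from this aging.

We first prove an upper and a lower bound on capacity, and then connect them through Lemma 1.

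### A. An averaging bound on $\mathsf{cap}_n$

As in [5, Lemma 3], we average over cuts. Here the cuts are chosen according to the ages of the nodes, in such a way that no helper is worth more than a fixed amount per symbol, whatever the history.

**Proposition 1.** *Let $q\in[0,1]$, and suppose that a random $f\in\mathcal F_R$ satisfies $\mathbb EA^\rho_f\ge q\sigma$. Then*
$$\limsup_{n\to\infty}\frac{\mathsf{cap}_n}{n\gamma}\le R-\rho^2R^2-\frac{q(1-\rho^2)}2R^2 .$$

*Proof.* Let an admissible protocol store $M$. Replacing $h_j$ with $\min\{h_j,M\}$ preserves both properties, so assume that $h_j\le M$.

Let $N_T$ be the number of failures in $[0,T]$ and $Z_T$ the total amount sent in this interval. We have $\mathbb EN_T=nT/\mu$, and $N_T/T\to n/\mu$ almost surely. Apply Fatou's lemma to $(nMN_T-Z_T)/T\ge0$ and use (2). This gives
$$\limsup_{T\to\infty}\mathbb EZ_T/T\le n\gamma/\mu.\tag{7}$$

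Fix $\varepsilon\in(0,1)$ and draw $f$ independently of the network. On the set $\{\sigma>0\}$ put
$$\theta_1=\frac{Rf^\circ}{\sigma},\qquad \theta_2=\frac{R(f-f^\circ)}\sigma+\varepsilon\Big(1-\frac{Rf}\sigma\Big),\qquad\theta=\theta_1+\theta_2 .$$
Then $Rf/\sigma\le\theta\le1$. At a given time $t$, assign the active nodes independently to $D_1$, to $D_2$, or to neither. A node of age $y$ goes to $D_i$ with probability $\theta_i(y)$. The size of $D=D_1\cup D_2$ is binomial with parameters $n$ and $R+\varepsilon(1-R)$. Hence $p_n:=\Pr(|D|\ge k)\to1$.

Consider the cut whose sink side consists of $D$ and the vertices $CU_j$ with $v^j\in D_2$. Once all the initial nodes have failed, its weight is
$$W_t=\alpha|D_1|+\sum_{j:\,t_j\le t}\ \sum_u h_j(u)\,\mathbf 1\{v^j\in D_2,\ u\notin D\}.$$
If $\alpha\ge\gamma$, then $D_1$ is empty and the first term is absent. In all cases this term has mean $n\gamma\rho R(1-\rho R)$. The cut has weight at least $M$ whenever $|D|\ge k$, and therefore
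$$\liminf_{t\to\infty}\mathbb EW_t\ge p_nM.\tag{8}$$

Now condition on $f$ and on the history up to $t_j$. By causality, this fixes $h_j$. Let $u$ be a helper of age $x$ at time $t_j$. The nodes $v^j$ and $u$ survive until $t_j+y$ independently, with probabilities $S(y)$ and $S(x+y)/S(x)$. At that time the event $\{v^j\in D_2,\ u\notin D\}$ thus has probability
$$S(y)\theta_2(y)\Big(1-\theta(x+y)\frac{S(x+y)}{S(x)}\Big).$$
We have $\int S\theta_2\le\mu((1-\rho)R+\varepsilon)$, as well as $S\theta_2\ge\mu R(f-f^\circ)$ and $S\theta\ge\mu Rf$. By (4), the integral of this probability over $y\ge0$ is at most
$$\mu\Big((1-\rho)R+\varepsilon-\frac{(1-\rho^2)R^2}{2}\cdot\frac{A^\rho_f(x)}{\sigma(x)}\Big).$$
For every $x$, the average of this expression over $f$ is at most $\mu K$, where
$$K=(1-\rho)R+\varepsilon-q(1-\rho^2)R^2/2>0.$$
Summing over $j$ and $u$, we obtain
$$\int_0^T\mathbb EW_t\,dt\le Tn\gamma\rho R(1-\rho R)+\mu K\,\mathbb EZ_T .$$
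By (7) and (8), $p_nM\le n\gamma(\rho R(1-\rho R)+K)$. Let $n\to\infty$ and then $\varepsilon\to0$. ∎

### B. A protocol based on the ages of the helpers

Let $c\ge0$ be a continuous function with
$$\int c\,\sigma=1,\qquad\sup c<1/R.\tag{9}$$
A helper of age $x$ will send an amount proportional to $c(x)$. Define
$$P(c)=\sup_{f\in\mathcal F_R}\int f(y)\max\Big\{\rho,\int c(x)f(x+y)\,dx\Big\}\,dy .$$

**Proposition 2.** *If $c$ satisfies (9), then $\liminf_n\mathsf{cap}_n/(n\gamma)\ge R-R^2P(c)$.*

The file must survive arbitrarily unlikely failure patterns, so we use two kinds of repair. Put $\gamma'=(1-1/n)\gamma$ and $\alpha'=\min\{\alpha,\gamma'\}$. Let $k\le n-1$ and $M\le k\alpha'$. In an *ordinary* repair the helpers send $\gamma'$ in total. In a *full* repair each helper sends $M$.

If $v$ was created by an ordinary repair with $u$ as a helper, let $w(u,v)$ be the amount that $u$ sent. In all other cases let $w(u,v)=0$. For a set $A$ of active nodes define
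$$F(A)=\sum_{v\in A}\min\Big\{\alpha',\ \gamma'-\sum_{u\in A}w(u,v)\Big\}.$$
For $\alpha\ge\gamma$ this is a weighted version of the count of distinct symbols used for fractional repetition codes [4]. We need three lemmas.

**Lemma 2.** *Suppose that every repair is ordinary or full, and that after each ordinary repair*

*(i) $F$ is nondecreasing under inclusion on the sets of at most $k$ active nodes;*

*(ii) $F(D)\ge M$ for every set $D$ of $k$ active nodes.*

*Then the protocol stores $M$.*

*Proof.* We first check that (i) and (ii) hold at all times. Initially $F(A)=\alpha'|A|$. If $v$ is created by a full repair, then $F(B\cup v)=F(B)+\alpha'$ for every set $B$ of helpers, so (i) is preserved. If $|B|=k-1$, choose a helper $u\notin B$. Then $F(B)+\alpha'\ge F(B\cup u)\ge M$, so (ii) is preserved.

It now suffices to prove, by induction on the number of failures, that
$$C_t(A)\ge\min\{M,F(A)\}\qquad\text{for }|A|\le k .$$
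This is clear initially. The creation of $v=v^j$ does not affect sets that omit $v$. Let $A=B\cup v$, where $B$ is a set of helpers, and consider a cut with $A$ on the sink side.

If $CU_j$ is on the source side, the weight of the cut is at least $\alpha+C_t(B)\ge\min\{M,F(A)\}$.

Otherwise let $B'\supseteq B$ be the set of helpers on the sink side. The weight is at least $C_t(B')+\sum_{u\notin B'}h_j(u)$. If $|B'|\ge k$, the first term is at least $M$ by induction and (ii). If $|B'|<k$ and the repair is full, the second term is at least $M$. In the remaining case the weight is at least
$$\min\Big\{M,\ F(B')+\gamma'-\sum_{u\in B'}w(u,v)\Big\}\ge\min\{M,F(B'\cup v)\}\ge\min\{M,F(A)\},$$
where the last step uses (i). ∎

**Lemma 3.** *If $w(u,v)\le\gamma'/k$ for all $u,v$, then (i) holds.*

*Proof.* Add a node $u$ to a set $A$ with $|A|<k$. The new term of $F$ is $\min\{\alpha',\gamma'-\sum_{z\in A}w(z,u)\}$. We show that the total decrease $\Delta$ of the other terms is at most each entry of this minimum.

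For each $v\in A$, at most one of $w(u,v)$ and $w(v,u)$ is nonzero. Hence
$$\Delta\le\sum_{v\in A}w(u,v)\le\gamma'-\sum_{z\in A}w(z,u).$$

Next, let $i(v)\le k-1$ be the number of nodes of $A\cup u$ older than $v$. The term of $v$ can decrease only if $i(v)\gamma'/k>\gamma'-\alpha'$, that is, if $1\le k-i(v)<k\alpha'/\gamma'$. The numbers $i(v)$ are distinct, so at most $k\alpha'/\gamma'$ terms decrease. Each decreases by at most $\gamma'/k$, and so $\Delta\le\alpha'$. ∎

Call a protocol *stationary* if, after a fixed initial period, $h_j$ is a fixed function of the failure history measured backward from $t_j$, and this function treats the positions symmetrically.

We use the following standard facts [2, Chs. 12–13]. A stationary renewal process with nonlattice lifetimes is mixing, so the product of our $n$ processes is ergodic. Averages over successive failures therefore converge almost surely to expectations at a *typical failure*, that is, under the Palm distribution. At a typical failure the failed position is uniform, and the other $n-1$ processes are independent and stationary.

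**Lemma 4.** *Suppose that a causal stationary protocol uses only ordinary and full repairs, and that a typical failure causes a full repair with probability at most $n^{-3}$. Then the protocol is admissible.*

*Proof.* By symmetry and the bound $M\le n\gamma$, the limit in (2) is at most $\gamma'/n+Mn^{-3}\le\gamma/n$. ∎

*Proof of Proposition 2.* Fix $\varepsilon>0$ and put $M=n\gamma(R-R^2P(c)-\varepsilon)$, which we may assume positive. Since $P(c)\ge\rho$, we have $M\le k\alpha'$ for large $n$.

Call the ages of the helpers *regular* if their empirical distribution function is uniformly within $n^{-1/4}$ of the distribution function of $\sigma$. If the ages are regular, perform the ordinary repair
$$h_j(u)=\gamma'\,\frac{c(a_u)}{\sum_{z}c(a_z)},$$
where the sum is over the helpers. Otherwise perform a full repair. By the Dvoretzky–Kiefer–Wolfowitz inequality [10], the ages at a typical failure are irregular with probability at most $2\exp(-2(n-1)/\sqrt n)$. Lemma 4 thus applies for large $n$.

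Along any sequence of regular configurations, the empirical distributions converge weakly to $\sigma$. Hence $\sum_zc(a_z)=(1+o(1))n$ uniformly over such configurations. The age of $u$ at the creation of a younger node $v$ was $a_u-a_v$, so at all times
$$w(u,v)\le(1+o(1))\frac{\gamma'}{n}\,c(a_u-a_v).\tag{10}$$
For large $n$ this is at most $\gamma'/k$ by (9), and Lemma 3 gives (i).

To prove (ii), let $D$ be a set of $k$ active nodes just after an ordinary repair. Let $\nu_D$ be the empirical distribution of their ages, and put $G_D(y)=\int_{z>y}c(z-y)\,\nu_D(dz)$. We have
$$F(D)=k\gamma'-\sum_{v\in D}\max\Big\{\gamma'-\alpha',\ \sum_{u\in D}w(u,v)\Big\}.$$
Using $\gamma'-\alpha'\le\rho R\gamma'$ and (10), we obtain, uniformly in $D$,
$$\frac{F(D)}{n\gamma}\ge R-R^2\int\max\{\rho,G_D\}\,d\nu_D-o(1).\tag{11}$$

Take any sequence of regular configurations and sets $D$ with $n\to\infty$. The measure $k\nu_D$ is dominated by the counting measure of the helpers' ages plus one atom at $0$. Hence the measures $\nu_D$ are tight, and every limit point has a density $f\in\mathcal F_R$.

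Pass to a convergent subsequence. The limit has no atoms, so $y_n\to y$ implies $G_D(y_n)\to\int c(x)f(x+y)\,dx$. Thus the uniformly bounded functions $G_D$ converge locally uniformly to a continuous limit. The integral in (11) then converges to a number that is at most $P(c)$.

Since the sequence was arbitrary, for large $n$ inequality (11) gives $F(D)\ge M$ for all regular configurations and all $D$. Apply Lemma 2 and let $\varepsilon\to0$. ∎

### C. Proof of Theorem 1

Part (a) follows from (3), Lemma 1, and Proposition 1 with $q=1$.

For part (b), take $\varphi$ and $\delta$ from Lemma 1 and put $c=1+\varepsilon\varphi$. This function satisfies (9) for small $\varepsilon>0$. For $f\in\mathcal F_R$ we have
$$\int c(x)f(x+y)\,dx=\bar f(y)+\varepsilon\Phi(y),\qquad\Phi(y)=\int\varphi(x)f(x+y)\,dx .$$
Since $|\Phi|\le1$,
$$\max\{\rho,\bar f+\varepsilon\Phi\}\le\max\{\rho,\bar f\}+\varepsilon\Phi\,\mathbf 1\{\bar f>\rho\}+\varepsilon\,\mathbf 1\{|\bar f-\rho|\le\varepsilon\}.$$
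Integrate this inequality against $f$. If $Y$ has density $f$, then $\bar f(Y)$ is uniform on $[0,1]$. The first term therefore gives $(1+\rho^2)/2$, and the third gives at most $2\varepsilon^2$. By (4), the second gives $\frac\varepsilon2(1-\rho^2)\int\varphi A^\rho_f$. Hence
$$P(c)\le\frac{1+\rho^2}2-\frac{\varepsilon\delta(1-\rho^2)}2+2\varepsilon^2 .$$
For small $\varepsilon$ the right-hand side is less than $(1+\rho^2)/2$, and Proposition 2 completes the proof. ∎

## IV. Dependence on the Lifetime Distribution

### A. General lifetimes

**Theorem 2.** *In the model of Section II, let $\rho\in[0,1)$.*

*(a) $R^*(\rho)=1$ if and only if $L$ is exponential.*

*(b) Let $m_*=\inf\{\mathbb E[L-x\mid L>x]:S(x)>0\}$. Then*
$$R^*(\rho)^2\le\frac{2m_*}{(1-\rho^2)\mu}.$$
*In particular, $R^*(\rho)=0$ if $L$ is bounded or its failure rate tends to infinity.*

*(c) $R^*(0)=0$ if $\int S(x)\cos\omega x\,dx<0$ for some $\omega$, or if $\Pr(L\le x)=o(x^2)$ as $x\to0$.*

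*Proof.* (a) Since $\mathcal F_1=\{\sigma\}$, Lemma 1 shows that $R^*(\rho)=1$ if and only if $A^\rho_\sigma=\sigma$. This equation reads
$$\sigma(x)=\int\sigma(x+y)\,\eta(dy),\qquad\eta(dy)=\frac{2(\sigma-\sigma^\circ)(y)}{1-\rho^2}\,dy .$$
If $\sigma$ is exponential, the two sides are proportional probability densities, so they are equal.

For the converse we use the theorem of Lau and Rao [8]. It states that a nonnegative locally integrable solution of such an equation equals $p(x)e^{\lambda x}$ almost everywhere, where every point of the support of $\eta$ is a period of $p$. Here the support contains an interval, so $p$ is constant and $S$ is exponential. For $\rho=0$ this is the characterization of the exponential law due to Puri and Rubin [11].

(b) Let $R$ be subcritical. The bounds $f\le\sigma/R$ and $\sigma\le1/\mu$ give
$$\sigma(x)\le\frac{2}{(1-\rho^2)R^2\mu}\int\sigma(x+y)\,dy=\frac{2\,\mathbb E[L-x\mid L>x]}{(1-\rho^2)R^2\mu}\,\sigma(x).$$

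(c) Suppose that $\sigma=\mathbb EA_f$, and let $\hat f(\omega)=\int f(x)e^{i\omega x}dx$. Then
$$\int\sigma(x)\cos\omega x\,dx=\mathbb E|\hat f(\omega)|^2\ge0,$$
which contradicts the first condition. Further, by Plancherel's theorem,
$$\frac{\Pr(L\le x)}{\mu x^2}=\frac{\sigma(0)-\sigma(x)}{x^2}=\frac1{2\pi}\,\mathbb E\int_{\mathbb R}|\hat f(\omega)|^2\,\frac{2-2\cos\omega x}{x^2}\,d\omega .$$
By Fatou's lemma the lower limit as $x\to0$ is at least $\frac1{2\pi}\mathbb E\int_{\mathbb R}\omega^2|\hat f|^2\,d\omega>0$. This contradicts the second condition. ∎

**Remark 1.** The first condition in (c) comes with an explicit protocol. Let $\alpha\ge\gamma$, $m=-\int\sigma(x)\cos\omega x\,dx>0$, and $\varepsilon=\min\{1,1/R-1\}$. The function
$$c(x)=\frac{1-\varepsilon\cos\omega x}{1+\varepsilon m}$$
satisfies (9), and $\int cA_f=(1-\varepsilon|\hat f(\omega)|^2)/(1+\varepsilon m)$. For $\rho=0$ we have $P(c)=\frac12\sup_f\int cA_f$, so Proposition 2 gives
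$$\liminf_{n\to\infty}\frac{\mathsf{cap}_n}{n\gamma}\ge R-\frac{R^2}{2(1+\varepsilon m)} .$$

### B. Nodes that are more reliable after repair

We now turn to the situation raised in [5, Sec. VI]. As in that paper, we assume that the storage is large.

**Theorem 3.** *Let $\alpha\ge\gamma$. Suppose that a node fails at rate $\lambda_0\ge0$ up to age $\tau>0$ and at rate $\lambda_1>\lambda_0$ afterward. Put*
$$J=\Big(\frac{\lambda_1}{\lambda_0}-1\Big)e^{-\lambda_0\tau},$$
*with $J=\infty$ if $\lambda_0=0$. If $J>1$, then $R^*(0)=0$. If $J\le1$, then*
$$\frac{1+\sqrt{1-J^2}}{2\lambda_1\mu}\le R^*(0)<1 .$$

The case $\lambda_0=0$ is covered by Theorem 2(c). Otherwise we choose the unit of time so that $\lambda_0=1$, and write
$$b=\lambda_1,\qquad s=e^{-\tau},\qquad d=\frac{b-1}{b+1}.$$
Then $J=(b-1)s$. Define
$$p_1(x)=e^{-x}\mathbf 1\{x<\tau\},\qquad p_2(x)=se^{-b(x-\tau)}\mathbf 1\{x\ge\tau\},\qquad p_3(x)=e^{-bx},$$
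so that $S=p_1+p_2$. The next lemma, proved in the Appendix, shows that two age profiles suffice in (5).

**Lemma 5.** *Let $J\le1$ and $z=\frac{1+d}2\big(1-\sqrt{1-J^2}\big)$. The functions*
$$g_1=p_1+(1+d)p_2-zp_3,\qquad g_2=p_1+bp_2$$
*satisfy $A_{g_1}+dA_{g_2}=(1+d-(1-d)z)\,S$.*

*Proof of Theorem 3.* The density of $L$ is $p_1+bp_2$. It equals $1$ at $0$, jumps by $J$ at $\tau$, and has an integrable derivative elsewhere. Two integrations by parts and the Riemann–Lebesgue lemma give
$$\omega^2\int S(x)\cos\omega x\,dx=1+J\cos\omega\tau+o(1),\qquad\omega\to\infty .$$
If $J>1$, this is negative when $\omega\tau$ is a large odd multiple of $\pi$, and Theorem 2(c) applies.

Let $J\le1$. Since $p_3\le S$ and $0\le z<1$, we have $0\le g_1\le(1+d)S$. Since $b\ge1+d$,
$$b\int g_1=b(1-s)+(1+d)s-z\ge1+d-z=\frac{1+d}{2}\Big(1+\sqrt{1-J^2}\Big).$$
Also $0\le g_2\le bS$ and $\int g_2=1$. It follows that both densities $f_i=g_i/\int g_i$ belong to $\mathcal F_R$ for $R=(1+\sqrt{1-J^2})/(2b\mu)$.

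By Lemma 5, $\sigma$ is a positive linear combination of $A_{f_1}$ and $A_{f_2}$. All three are probability densities, so the coefficients sum to $1$, and $R$ is subcritical. The inequality $R^*(0)<1$ follows from Theorem 2(a). ∎

For a numerical example, suppose that half of the nodes survive the protected period, so that $\lambda_0\tau=\ln2$. If $\lambda_1=3\lambda_0$, then $J=1$ and $\lambda_1\mu=2$. The static protocol is then asymptotically optimal for all $R\le1/4$. If $\lambda_1>3\lambda_0$, it is asymptotically suboptimal at every rate.

## V. The Largest Increase of Capacity

The next theorem shows how far (1) can be improved by any lifetime distribution in our model.

**Theorem 4.** *In the model of Section II,*
$$\limsup_{n\to\infty}\mathsf{cap}_n/n\le R\min\{\alpha,\gamma\}.$$
*If $(1-\delta)\mu\le L\le(1+\delta)\mu$ almost surely, where $\delta<1/3$, then*
$$\liminf_{n\to\infty}\mathsf{cap}_n/n\ge(R-\delta)\min\{\alpha,\gamma\}.$$

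The protocol is a causal version of the idea of copying a node just before it fails [9, Sec. II].

*Proof.* For $\alpha\le\gamma$ the upper bound follows from $\mathsf{cap}_n\le k\alpha$. For $\alpha>\gamma$ it is Proposition 1 with $\rho=q=0$.

For the lower bound we may assume that $\mu=1$ and $R>\delta$. Choose $\varepsilon\in(0,R-\delta)$ with $2(1-\delta-\varepsilon)>1+\delta$, and put
$$N=\lfloor(1-\delta-\varepsilon)n\rfloor,\qquad M=\alpha'(k-n+N).$$
The repair at time $t_j$ is ordinary if all of the following hold:

- $t_j>2$;
- at least $N$ failures occurred in $(t_j-1+\delta,\ t_j)$;
- fewer than $2N$ failures occurred in $[t_j-1-\delta,\ t_j)$.

In this case $v^{j-N},\dots,v^{j-1}$ are all active, and $v^j$ downloads $\gamma'$ from $v^{j-N}$ alone. All other repairs are full.

At a typical failure, each helper position contributes independently at most two failures to each of the two intervals, with means $1-\delta$ and $1+\delta$, respectively. The failed position also contributes at most two. By Hoeffding's inequality a full repair has probability exponentially small in $n$, so Lemma 4 applies for large $n$.

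Consider the network just after an ordinary repair at $t_j$. Call a pair of active nodes a *link* if its weight $w$ is positive. The indices of the two nodes in a link differ by $N$. All active nodes have indices in $(j-2N,j]$, so the links are disjoint. If $e(A)$ is the number of links inside $A$, then $F(A)=\alpha'(|A|-e(A))$, and (i) holds.

The older node of a link is not among the $N$ active nodes $v^{j-N+1},\dots,v^j$. Hence there are at most $n-N$ links, which gives (ii). Apply Lemma 2 and let $\varepsilon\to0$. ∎

Letting $\delta\to0$, we see that the supremum over lifetime distributions of the asymptotic ratio of capacity to (1) is exactly
$$\frac{2(1-\rho R)}{2-(1+\rho^2)R}.$$
For $\alpha\ge\gamma$ this equals $2/(2-R)$. For example, let $\alpha\ge\gamma$ and $R=0.8$, and let $L$ be uniform on $[0.9,1.1]$. Then the capacity is at least $(0.7-o(1))n\gamma$, while the cut-set value is $(0.48+o(1))n\gamma$.

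## VI. Concluding Remarks

We have found a necessary and sufficient condition for causal repair to improve on the cut-set value in a large homogeneous network with aging nodes. Up to the critical rate this determines the asymptotic capacity. Above the critical rate we have proved a strict increase and given bounds, but we have not found the exact capacity for a given lifetime distribution. The exact critical rate in Theorem 3 for $J\le1$ also remains open.

Our results are asymptotic in $n$ and concern minimum cuts; we have not constructed explicit codes. The protocols rely on rare repairs with very large downloads, and it would be of interest to know how the critical rate changes under an additional constraint on peak bandwidth.

## Appendix: Proof of Lemma 5

For real $B$ and $\zeta$ let $g=p_1+Bp_2-\zeta p_3$. Put $H(x)=se^{-b\tau}(e^{bx}+e^{-bx})$ and $I_{ij}(x)=\int p_i(y)p_j(x+y)\,dy$. For $0\le x\le\tau$, direct integration gives
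$$I_{11}=\frac{e^{-x}-s^2e^x}2,\qquad I_{22}=\frac{s^2e^{-bx}}{2b},\qquad I_{33}=\frac{e^{-bx}}{2b},$$
$$I_{12}+I_{21}=\frac{s^2(e^x-e^{-bx})}{1+b},\qquad I_{13}+I_{31}=\frac{e^{-x}+e^{-bx}-H}{1+b},\qquad I_{23}+I_{32}=\frac H{2b}.$$
Since $2/(1+b)=1-d=(1+d)/b$, on this interval we have
$$\begin{aligned}A_g(x)={}&\big(1-(1-d)\zeta\big)e^{-x}+s^2\big((1-d)B-1\big)e^x\\&+\frac{s^2B(B-1-d)-\zeta(1+d-\zeta)}{b}\,e^{-bx}+\frac{\zeta(1+d-B)}b\,H(x).\end{aligned}$$

The last term vanishes for $g_1$, where $B=1+d$, and for $g_2$, where $\zeta=0$. In $A_{g_1}+dA_{g_2}$ the coefficient of $e^x$ is $s^2(-d^2+d\cdot d)=0$. Since $b-1-d=bd$, the coefficient of $e^{-bx}$ is
$$\frac{(bds)^2-z(1+d-z)}b .$$
It vanishes because $bds=(1+d)J/2$ and $z(1+d-z)=(1+d)^2J^2/4$. The coefficient of $e^{-x}$ is $1+d-(1-d)z$, which proves the identity on $[0,\tau]$.

For $x\ge\tau$ and $y\ge0$ we have $g(x+y)=e^{-b(x-\tau)}g(\tau+y)$, and so $A_g(x)=e^{-b(x-\tau)}A_g(\tau)$. The function $S$ satisfies the same relation, and the identity extends to all $x\ge0$. ∎
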